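\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\ball}{\mathrm{Ball}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tacq}{t_{\mathrm{acq}}}

\title{Handing Over the Tail of a Distributed Queue\\ in Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed queue is \emph{tailless} from the moment one node stops being its tail until the next node takes over. We ask how fast the tail can be handed over if the queue may be tailless for at most $\Delta$ rounds. We work in the always-connected dynamic networks of Kuhn, Lynch, and Oshman, with a known number $n\ge5$ of nodes, and require correctness in every execution. For $\Delta=0$ we find the exact optimum in every execution: the two nodes must wait until they are neighbors or $n-1$ rounds have passed. For $1\le\Delta\le n$ we study the latency when the network happens to stay equal to one graph $G$. We determine its optimal value up to an absolute constant factor, for every connected $G$ and every two non-adjacent nodes. It is governed by concentration of measure in $G$, that is, by how far apart two large sets of nodes can be. One deterministic algorithm with unbounded messages attains the bound on all graphs. With $O(\log n)$-bit messages, a randomized algorithm that never errs is within a factor $O(\log n)$ of it in expectation. For unbounded messages, the same proofs give the optimal time of $\Delta$-coordinated consensus on every non-complete $G$, up to a constant factor. On some graphs of diameter $D$ this improves the $O(nD/\Delta)$ bound of Kuhn, Moses, and Oshman by a factor of order $\sqrt n$.
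\end{abstract}

\section{Introduction}

Distributed queues order the requests for a lock or a mobile object without a central server \cite{Raymond,DH}. One node is the tail, and only the tail may accept a successor. To enqueue a request, the old tail $u$ must give up this role and the requester $v$ must take it on. If $v$ acts first, there are two tails and the queue may fork. If $u$ acts first, there is a period in which no node can accept a request.

Sharma and Busch \cite{SB} introduced queuing in the dynamic network model of Kuhn, Lynch, and Oshman \cite{KLO}, where an adversary picks a new connected graph on $n$ nodes in each round. They call a queue in this period \emph{tailless}, and observe that their first algorithm leaves it tailless for $n$ rounds after each enqueue. Both of their algorithms work in cycles of $\Theta(n)$ rounds, however well the network behaves. They argue that some instances require such a wait.

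We ask what it costs to limit the tailless period. There are two simple extremes. The nodes $u$ and $v$ can switch together $n-1$ rounds after the request, so that the tail is never missing. Alternatively, $u$ can release the tail on hearing the request, and $v$ can take over on hearing of the release. This needs only one round trip in a well-behaved network, but the adversary can then keep the queue tailless for $\Omega(n)$ rounds. Suppose that we allow a gap of at most $\Delta$ rounds, \emph{whatever the adversary does}. How fast can the handoff be when the network does behave well?

\paragraph{Contributions:}
For $\Delta=0$, we show that the optimal latency in every execution is the minimum of $n-1$ and the first round in which $u$ and $v$ are neighbors (Theorem~\ref{thm:zero}). Thus $n-1$ rounds are needed even if every round's graph is complete except for the edge $uv$.

For $1\le\Delta\le n$, we measure the latency in the execution where every round's graph is $G$. The nodes are promised nothing about this, and must be correct in all other executions too. For $1\le k\le n/2$ let
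\[
\sep(k)=\max\{\dist_G(X,Y): |X|\ge k,\ |Y|\ge k\},
\]
and put $\sep(k)=0$ for $k>n/2$. Let $d=\dist_G(u,v)$ and $\delta=\min\{d,\Delta\}$. Let $h$ be the least radius of a ball around $v$ that contains more than $n/2$ nodes. Define
\begin{equation}\label{eq:lambda}
S=\frac1\Delta\sum_{k\ge1}\min\{\sep(k),\delta\},
\qquad
\Lambda=d+\min\Big\{\frac{n\delta}{\Delta},\ h+S\Big\}.
\end{equation}
Our main result is that the optimal latency on $G$ is $\Theta(\Lambda)$ whenever $d\ge2$.
\begin{itemize}
\item One deterministic algorithm, with unbounded messages and local computation, has latency at most $6\Lambda$ on every $G$ (Theorem~\ref{thm:upper}).
\item One randomized algorithm with $O(\log n)$-bit messages, the size used in \cite{SB}, is always correct and has expected latency $O(\Lambda\log n)$ on every $G$ (Theorem~\ref{thm:small}).
\item If $d\ge2$, every algorithm that is always correct has latency $\Omega(\Lambda)$ on $G$. This holds even if it uses unbounded messages and is designed for $G$ (Theorem~\ref{thm:lower}).
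\end{itemize}
The two terms of the minimum correspond to two strategies. In the first, $u$ and $v$ exchange acknowledgments, and each round trip brings their deadline forward by $\Delta$. In the second, they use large sets of other nodes as witnesses. Connectivity forces everyone to hear from a large enough set soon, and one step of this strategy costs a separation distance instead of a round trip.

Suppose that $d$ equals the diameter $D\ge2$ and that $D\le\Delta\le n$. Then $\Lambda=\Theta(D+\sum_k\sep(k)/\Delta)$, which gives the following values.
\begin{center}
\begin{tabular}{lll}
\toprule
Graph & Order of optimal latency & Order of $nD/\Delta$\\
\midrule
Bounded-degree expander & $\log n+n/\Delta$ & $n\log n/\Delta$\\
Hypercube & $\log n+n\sqrt{\log n}/\Delta$ & $n\log n/\Delta$\\
Square grid & $n^{3/2}/\Delta$ & $n^{3/2}/\Delta$\\
Clique with a pendant path of $\sqrt n$ nodes & $\sqrt n+n/\Delta$ & $n^{3/2}/\Delta$\\
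\bottomrule
\end{tabular}
\end{center}
The first two rows use standard concentration estimates \cite{Ledoux}. For $k\le n/2$, expanders have $\sep(k)=O(\log(n/k))$. The hypercube has $\sep(k)=O(\sqrt{\log n\,\log(n/k)})$, which is tight at $k=n/4$. The grid has $\sep(\lfloor n/4\rfloor)=\Omega(\sqrt n)$, and the last graph has $\sep(k)=1$ for $\sqrt n<k\le n/2$.

Our proofs also apply to $\Delta$-coordinated consensus, in which all nodes must decide within $\Delta$ rounds of each other. With unbounded messages, its optimal time on a non-complete graph is $\Theta(D+\Delta^{-1}\sum_k\min\{\sep(k),\Delta\})$ (Theorem~\ref{thm:consensus}). The table therefore holds for that problem as well.

\paragraph{Related Work:}
Queuing in static networks has mainly been studied through path reversal on trees \cite{Raymond,DH,GK}. The dynamic problem and the notion of a tailless queue come from \cite{SB}. We know of no earlier study of the trade-off between the tailless period and the latency.

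The closest results are those of Kuhn, Moses, and Oshman \cite{KMO} on consensus in the same model. They prove that simultaneous consensus takes $n-1$ rounds in every execution. Theorem~\ref{thm:zero} adapts their argument to the case where only two nodes have to act together. They also solve $\Delta$-coordinated consensus in $O(nD/\Delta)$ rounds when the dynamic diameter is $D$, and show that for each $D=O(\Delta)$ \emph{some} execution of diameter $D$ needs $\Omega(nD/\Delta)$ rounds. We borrow three ideas from them: a ladder of deadlines spaced $\Delta$ apart, decision rules that count the nodes heard from, and hiding a change at the far end of a path. What is new here is the ladder built from separation distances, and a matching lower bound for \emph{each} graph. The same paper has bounds of the form $n-o(n)$, which our constant-factor results do not address.

Halpern and Moses \cite{HM} connected simultaneous and nearly simultaneous actions to common knowledge and its variants. Gonczarowski and Moses \cite{GM} characterize time-optimal coordination under general timing constraints in terms of knowledge. Such a characterization leaves open how many rounds a given network needs. The function $\sep$ is Gromov's separation distance \cite{Gromov} for the counting measure. Asking for one algorithm that is near-optimal on every topology follows the notion of universal optimality \cite{HWZ}.

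\paragraph{Outline of Paper:}
Section~\ref{sec:prelim} defines the model and the problem, and Section~\ref{sec:zero} settles the case $\Delta=0$. Sections~\ref{sec:large} and~\ref{sec:small} give the algorithms for large and small messages. Section~\ref{sec:lower} proves the lower bound and derives the result on consensus. Section~\ref{sec:discussion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Dynamic Network Model}

There is a fixed set $V$ of $n\ge5$ nodes with distinct $O(\log n)$-bit identifiers. All nodes know $n$ and share a clock. Round $t$ lasts from time $t-1$ to time $t$. In each round every node chooses one message, the adversary chooses a connected undirected graph on $V$, and every message is delivered to the neighbors of its sender. An \emph{execution} is given by the inputs and the sequence of graphs.

The \emph{view} of a node at time $0$ is its identifier and input. Its view at time $t$ consists of its own view at time $t-1$ and the views at time $t-1$ of its neighbors in round $t$. In a deterministic algorithm, everything a node does up to time $t$ is determined by its view at time $t$. With unbounded messages, nodes can maintain their views exactly. The following lemma holds because in each round some edge leaves every nonempty proper subset of $V$.

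\begin{lemma}[\cite{KLO}]\label{lem:flood}
The view of any node at time $t+j$ contains the time-$t$ views of at least $\min\{j+1,n\}$ nodes. A flooded value that $m\ge1$ nodes hold at time $t$ reaches all nodes by time $t+n-m$.
\end{lemma}

\subsection{Tail Handoff Problem}

Let $u$ be the tail and let $v\ne u$. The only input is one bit at $v$, which says whether $v$ issues a request at time $0$. Node $u$ may \emph{release} the tail and node $v$ may \emph{acquire} it. In the notation of \cite{SB}, these actions are $succ_u\leftarrow v$ and $succ_v\leftarrow\bot$.

\begin{definition}
An algorithm is a \emph{handoff algorithm with gap $\Delta$} if the following holds in every execution. Without a request, neither node acts. With a request, $u$ releases at some time $\trel$ and $v$ acquires at some time $\tacq$, where
\[
\trel\le\tacq\le\trel+\Delta .
\]
A randomized algorithm must satisfy this for every outcome of its coins. The \emph{latency} of an execution is $\tacq$. The \emph{latency on $G$} is the latency when there is a request and every round's graph is $G$.
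\end{definition}

We analyze a single handoff, with $u$, $v$ and $\Delta$ known. A queue with arbitrary arrivals can be run as a sequence of handoffs. Requests are flooded, and the tail floods a grant that names one of them. The named node starts a handoff when the grant arrives and stamps it with the current time. Since $u$ acts only after hearing from $v$, it need not know the starting time in advance.

From Section~\ref{sec:large} on, $\Delta$ is an integer with $1\le\Delta\le n$. Distances refer to $G$, and $\ball(X,r)$ is the set of nodes at distance at most $r$ from a node or set $X$. We write $g(k)=\min\{\sep(k),\delta\}$, so that $\sum_kg(k)=\Delta S$. Both $\sep$ and $g$ are non-increasing. By definition, for $k\le n/2$,
\begin{equation}\label{eq:conc}
|X|\ge k\quad\Longrightarrow\quad|\ball(X,\sep(k))|>n-k .
\end{equation}
Fixing the coins of a handoff algorithm gives a deterministic one, so it suffices to prove lower bounds for deterministic algorithms.

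\section{An Impossibility Result}\label{sec:zero}

We first show that a queue that is never tailless cannot profit from a well-connected network, unless the two nodes meet.

\begin{theorem}\label{thm:zero}
In an execution with a request, let $\mu\le\infty$ be the first round in which $u$ and $v$ are neighbors. Every handoff algorithm with gap $0$ has latency at least $\min\{\mu,n-1\}$ in this execution. One algorithm with $O(\log n)$-bit messages attains this value in all such executions.
\end{theorem}

\begin{proof}
For the algorithm, flood the request and attach the sender's identifier to every message. If there is a request, both nodes act when they first hear each other directly, or at time $n-1$ if that is earlier.

For the lower bound, fix $T\le n-2$ and consider only executions in which $u$ and $v$ are not neighbors in rounds $1,\dots,T$. The \emph{outcome} of an execution is whether the handoff has happened by time $T$. Since the gap is $0$, the view of either node at time $T$ determines the outcome.

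We show, for $t=T,T-1,\dots,0$, that the outcome depends only on the input and the first $t$ graphs. This is clear for $t=T$. Assume it for some $t\ge1$. Any connected graph without the edge $uv$ can be grown, one edge at a time, into the complete graph minus $uv$. So it suffices to show that adding one edge $ab\ne uv$ in round $t$ preserves the outcome. By the assumption, we may choose the later graphs.

One of $u,v$ is not in $\{a,b\}$, say $u$. In all later rounds use a Hamiltonian path that starts at $u$, ends with $a,b$, and does not have $v$ as its second node. It exists because $n\ge5$. At time $t$ the added edge affects only the views of $a$ and $b$. Their distance from $u$ on the path is at least $n-2>T-t$. Hence the view of $u$ at time $T$ is unchanged, which completes the induction.

The outcome therefore depends only on the input. On a fixed Hamiltonian path from $u$ to $v$, node $u$ cannot tell at time $T$ whether there is a request, so it has not released. Thus the handoff has not happened in any of the executions considered.
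\end{proof}

\section{Handoff with Large Messages}\label{sec:large}

For each graph $G$ we design rules that are safe in all executions and fast on $G$. The algorithm runs the rules for all graphs together.

Fix a connected graph $G$ on $n$ identifiers, including $u$ and $v$. In an arbitrary execution, call a node \emph{clean at time $t$} if its view at time $t$ is the view it would have if there were a request and every round's graph were $G$. A view contains the previous views of the node and of its neighbors. So for $j\le t$,
\begin{equation}\label{eq:clean}
x\text{ is clean at time }t\quad\Longrightarrow\quad\text{all of }\ball(x,j)\text{ is clean at time }t-j .
\end{equation}
In particular, \eqref{eq:conc} shows that if $k$ nodes are clean now, then more than $n-k$ nodes were clean $\sep(k)$ rounds earlier. The adversary cannot hide that many clean nodes from anyone for long.

Let $J=\lceil n/\Delta\rceil$. A \emph{ladder} has rungs $i=0,\dots,2J-1$. Even rungs belong to $v$ and odd rungs to $u$. Rung $i$ has a \emph{check time} $t_i$ and a \emph{deadline} $T_i=T_0+\lfloor i/2\rfloor\Delta$, and it is either private or public.
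\begin{itemize}
\item A node \emph{passes} a private rung $i$ if it is $u$ or $v$ and it is clean at time $t_i$.
\item A public rung also has a size $k_i$. A node \emph{passes} it if its view at time $T_i$ contains the time-$t_i$ views of at least $k_i$ nodes that are clean at time $t_i$.
\end{itemize}

In the \emph{plain ladder} of $G$ all rungs are private, $t_i=(2J-i)d$, and $T_0=t_0$.

The \emph{witness ladder} of $G$ is defined when $\lfloor S\rfloor+1\le n/2$. Put
\[
k_i=\max\Big\{\lfloor S\rfloor+1,\ \big\lceil\lfloor i/2\rfloor\Delta/2\big\rceil\Big\},
\qquad s_i=\min\{\sep(k_i),d\}.
\]
The sizes $k_i$ are non-decreasing, and $k_i\le n/2$ because $(J-1)\Delta\le n-1$. Rung $i$ is private if $\sep(k_i)>d$ and public otherwise, so the private rungs come first. Put $t_{2J}=0$ and $t_i=t_{i+1}+s_i+e_i$. Here $e_i=h+d$ if $i$ is the last private rung or $i=2J-1$, and $e_i=0$ otherwise. Finally, put $T_0=t_0+2\lfloor S\rfloor$. These choices give
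\begin{equation}\label{eq:slack}
T_i\ge t_i+2k_i-2 .
\end{equation}

\begin{algo}\label{alg:large}
Every node broadcasts its view in every round. Node $x\in\{u,v\}$ acts at the first time $t$ at which one of the following holds.
\begin{enumerate}
\item We have $t=n-1$, and $x$ has heard the request.
\item In some ladder of some graph, $x$ passes a rung $i$ that belongs to it and has $T_i=t$.
\end{enumerate}
\end{algo}

\subsection{Analysis}

\paragraph{Progress and Correctness:}
The key property is that passing one rung forces the next rung to be passed.

\begin{lemma}\label{lem:rung}
Consider any ladder and any execution, and suppose that some node passes rung $i$. Then there is a request. If $i<2J-1$, both $u$ and $v$ pass rung $i+1$, and if that rung is public then all nodes pass it.
\end{lemma}

\begin{proof}
Let $i<2J-1$. If rung $i+1$ is private, then so is rung $i$, and $t_i=t_{i+1}+d$. The claim about rung $i+1$ follows from \eqref{eq:clean}.

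Now let rung $i+1$ be public, and write $k=k_{i+1}$. We claim that more than $n-k$ nodes are clean at time $t_{i+1}$.

If rung $i$ is public, then $k_i\le k$ nodes are clean at time $t_{i+1}+\sep(k_i)$, and the claim follows from \eqref{eq:conc} and \eqref{eq:clean}. If rung $i$ is private, then $u$ or $v$ is clean at time $t_{i+1}+h+2d$. Hence $\ball(v,h)$, which has at least $k$ nodes, is clean at time $t_{i+1}+d$. Since $\sep(k)\le d$, the claim follows in the same way.

By \eqref{eq:slack} and Lemma~\ref{lem:flood}, every view at time $T_{i+1}$ contains the time-$t_{i+1}$ views of at least $2k-1$ nodes. At most $k-1$ of these are not clean, so every node passes rung $i+1$.

By repeating this step we see that some node passes the last rung. If that rung is private, its check time is at least $d$, so $v$ is clean at time $0$. If it is public, \eqref{eq:conc} and \eqref{eq:clean} show that more than $n/2$ nodes are clean at time $h+d$. One of them lies in $\ball(v,h)$, so again $v$ is clean at time $0$. This means that there is a request.
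\end{proof}

\begin{lemma}\label{lem:safe1}
Algorithm~\ref{alg:large} is a handoff algorithm with gap $\Delta$.
\end{lemma}

\begin{proof}
Without a request nobody acts, by Lemma~\ref{lem:rung}. With a request both nodes act by time $n-1$, so only actions under the second rule need checking.

If $v$ acts on rung $2j$, then $u$ passes rung $2j+1$ of the same ladder, which has the same deadline. Hence $\trel\le\tacq$. If $u$ acts on rung $2j+1<2J-1$, then $v$ passes rung $2j+2$, whose deadline is $\Delta$ later. If $u$ acts on the last rung, then $\trel+\Delta\ge J\Delta>n-1$. In both cases $\tacq\le\trel+\Delta$.
\end{proof}

\paragraph{Complexity:}
On $G$ every node is always clean with respect to $G$, so it remains to bound $T_0$.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:large}, which uses unbounded messages, has latency at most $6\Lambda$ on every connected graph $G$.
\end{theorem}

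\begin{proof}
Node $v$ passes rung $0$ of each ladder of $G$; for a public rung this uses \eqref{eq:slack} and Lemma~\ref{lem:flood}. The plain ladder and the first rule give latency at most $\min\{2Jd,n-1\}\le2d+2n\delta/\Delta$.

It remains to prove the bound $4d+2h+6S$. If the witness ladder is not defined, then $n-1<2S+1$ and we are done. Otherwise we have $s_i=g(k_i)$ for all $i$. This is clear if $\delta=d$. If $\delta=\Delta<d$, then $\sep(k_i)<\Delta$, since $\sep(k_i)\ge\Delta$ would imply $S\ge k_i$. As $g$ is non-increasing,
\[
\sum_i s_i\le 2d+2\sum_{j\ge1}g(\lceil j\Delta/2\rceil)
\le 2d+\frac4\Delta\int_0^\infty g(\lceil x\rceil)\,dx=2d+4S .
\]
Therefore $T_0\le(2d+4S)+2(h+d)+2S=4d+2h+6S$.
\end{proof}

\section{Handoff with Small Messages}\label{sec:small}

With $O(\log n)$-bit messages we cannot exchange views. Instead, a randomly chosen \emph{center} counts the nodes that have heard the current deadlines. If $m$ nodes have heard them, everyone will hear them within $n-m$ more rounds, and the center can announce earlier deadlines.

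The count is made by broadcast and echo, which we call a \emph{poll}. A poll of radius $r$ lasts $2r$ rounds, and its initiator floods it during the first $r$ of them. A node that first hears it in round $j\le r$ picks one sender as its parent. In round $2r-j+1$ this node broadcasts the parent's identifier and a count, equal to one plus the counts it has received from its own children. The initiator forms its total $m$ in the same way.

In every execution the poll has reached at least $m$ nodes, since no node is counted twice. On $G$, a poll by $c$ returns exactly $m=|\ball(c,r)|$. A poll can also return a uniformly random counted node. For this, each node passes on its own identifier or a child's sample, with weight one for itself and weight equal to the count for each child.

\begin{algo}\label{alg:small}
Each node $x$ keeps a release deadline $R_x$ and an acquire deadline $A_x$, initially $\infty$. If there is a request, $v$ sets $R_v=A_v=n-1$ at time $0$. Every node broadcasts its two deadlines in every round. At each time $t\le n-1$ the following steps are taken in order. To \emph{lower} a variable to a value means to replace it by the minimum of the two.
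\begin{enumerate}
\item Each node lowers its deadlines to those it has just received.
\item Suppose that a center $c$ has just finished a poll with total $m$, and that its deadlines at the start of the poll were $R$ and $A$. With $\tau=t+n-m$, it lowers $A_c$ to $\max\{R,\tau\}$ and $R_c$ to $\max\{A,\tau\}-\Delta$.
\item Node $u$ lowers $A_u$ to $\max\{R_u,t\}$. Node $v$ lowers $R_v$ to $\max\{A_v,t\}-\Delta$.
\item Unless it has already acted, $u$ releases if $R_u\le t$, and $v$ acquires if $A_v\le t$.
\end{enumerate}
If there is a request, centers are chosen in consecutive \emph{epochs} of $4b$ rounds, for $b=1,2,4,\dots$. In the first $2b$ rounds, $v$ samples a node $c$ by a poll of radius $b$. In the next $b$ rounds it floods the name of $c$. If $c$ hears this, it is the center for the last $b$ rounds.

The center makes polls in pairs, for as long as they fit into the epoch, starting with radius $1$. After a pair that ends at time $t$ with total $m$, it doubles the radius if $\max\{R_c,A_c\}\le t+n-m$.
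\end{algo}

At most one poll is running at any time, so messages have $O(\log n)$ bits.

\subsection{Analysis}

\paragraph{Progress and Correctness:}
Correctness does not depend on how the centers and radii are chosen.

\begin{lemma}\label{lem:safe2}
Algorithm~\ref{alg:small} is a handoff algorithm with gap $\Delta$.
\end{lemma}

\begin{proof}
Without a request all deadlines stay infinite. With a request both nodes act by time $n-1$. We claim that every acquire deadline ever held is at least $\trel$, and every release deadline ever held is at least $\tacq-\Delta$.

The initial values satisfy this, and step 1 only copies values. The values in step 3 satisfy it because $u$ acts by time $\max\{R_u,t\}$ and $v$ by time $\max\{A_v,t\}$. In step 2, at least $m$ nodes $x$ have $R_x\le R$ and $A_x\le A$ at time $t$. By Lemma~\ref{lem:flood}, the same holds for $u$ and $v$ at time $\tau$, unless $\tau>n-1$ and both have acted already. Hence $\trel\le\max\{R,\tau\}$ and $\tacq\le\max\{A,\tau\}$, which proves the claim.

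When $v$ acts we have $\trel\le A_v\le\tacq$. When $u$ acts we have $\tacq-\Delta\le R_u\le\trel$.
\end{proof}

\paragraph{Complexity:}
Assume now that there is a request and that every round's graph is $G$. The time that a center $c$ needs depends on
\[
Q(c)=\frac1\Delta\sum_{y\in V}\min\{\dist(c,y),\delta\}.
\]
In the time bounds below we ignore the stop at time $n-1$, since the handoff is complete by then.

\begin{lemma}\label{lem:pingpong}
If $A_v\le t+w$ at time $t$, where $w\ge0$, then $\tacq\le t+2d+2w\delta/\Delta$.
\end{lemma}

\begin{proof}
Clearly $\tacq\le t+w$, which suffices if $\delta=\Delta$. Deadlines travel between $u$ and $v$ in $d$ rounds. So step 3 and induction on $j$ give $A_v\le\max\{t+w-j\Delta,\ t+2jd\}$ at time $t+2jd$. Taking $j=\lceil w/\Delta\rceil$ covers the case $\delta=d$.
\end{proof}

\begin{lemma}\label{lem:center}
If the center $c$ of the epoch with parameter $b$ satisfies $b\ge16(\delta+Q(c))$, then $\tacq\le10b+2d$.
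\end{lemma}

\begin{proof}
Let $\nu(r)=n-|\ball(c,r)|$, and let $w$ be $\max\{R_c,A_c\}$ minus the current time. Consider a pair of polls of radius $r$. Let $W$ be the value of $\max\{R_c,A_c\}$ before the pair, and let $\tau_1\le\tau_2$ be the two values of $\tau$. The first poll gives $R_c\le\max\{W,\tau_1\}-\Delta$. After the second, both deadlines are at most $\max\{W-\Delta,\tau_2\}$. So the pair replaces $w$ by at most $\max\{w-\Delta,\nu(r)\}$.

When the center starts to use radius $r$, we have $w\le\nu(r/2)$. For $r=1$ this holds because $\nu(1/2)=n-1$, and for larger $r$ it is the doubling rule. Hence radius $r$ is used for at most $1+\nu(r/2)/\Delta$ pairs, of $4r$ rounds each. A node $y$ is counted in $\nu(r/2)$ only if $r<2\dist(c,y)$. Summing over the powers of two below $2\delta$, these radii take at most
\[
\sum_{r<2\delta}4r\Big(1+\frac{\nu(r/2)}\Delta\Big)\le16\delta+16Q(c)\le b
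\]
rounds, so they fit into the epoch.

The last of these radii is at least $\delta$. After it, $w\le\nu(\delta)\le\Delta Q(c)/\delta$. This happens before time $8b$, and $A_c$ reaches $v$ within $b$ more rounds. Lemma~\ref{lem:pingpong} now gives $\tacq\le9b+2d+2Q(c)\le10b+2d$.
\end{proof}

Next we show that most nodes are good centers. The proof uses the standard ball-growing method \cite{Awerbuch}.

\begin{lemma}\label{lem:core}
There is a set $C$ of more than $7n/8$ nodes such that $Q(c)\le(16\log_2n+17)S$ for all $c\in C$.
\end{lemma}

\begin{proof}
Let $k=\lceil n/8\rceil$ and $s=\sep(k)$. Then $\Delta S\ge n\min\{s,\delta\}/8$. If $s\ge\delta$, every node has $Q(c)\le n\delta/\Delta\le8S$. So assume $s<\delta$, in which case $ns/\Delta\le8S$.

Start with $U=V$ and repeat the following until $U$ is empty. Pick $x\in U$ and the least $j\ge0$ with
\[
|\ball(x,(j+1)s)\cap U|\le2\,|\ball(x,js)\cap U| .
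\]
Note that $j\le\log_2n$. Call $\ball(x,js)\cap U$ a \emph{core}, and delete $\ball(x,(j+1)s)$ from $U$. The cores contain at least $n/2$ nodes in total, and distinct cores are at distance more than $s$.

Suppose that every core has fewer than $n/8$ nodes. Then some union of cores has between $n/8$ and $n/4$ nodes, and the other cores contain at least $n/4$ nodes. These two sets contradict the definition of $s$. So some core has at least $k$ nodes.

Let $C$ be the set of nodes within distance $s$ of this core. By \eqref{eq:conc}, fewer than $k$ nodes lie outside $C$, so $|C|>7n/8$. Any two nodes of $C$ are at distance at most $2s(\log_2n+1)$. By \eqref{eq:conc} again, for $i\le k$ the $i$-th largest value of $\dist(y,C)$ is at most $\sep(i)$. Hence $\sum_y\min\{\dist(y,C),\delta\}\le\Delta S$. For $c\in C$ we obtain $Q(c)\le2ns(\log_2n+1)/\Delta+S$, and the lemma follows.
\end{proof}

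\begin{theorem}\label{thm:small}
Algorithm~\ref{alg:small} uses $O(\log n)$-bit messages. Its expected latency on every connected graph $G$ is $O(d+\min\{n\delta/\Delta,\ h+S\log n\})$, which is $O(\Lambda\log n)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:pingpong} at time $0$ gives the bound $2d+2n\delta/\Delta$. Let $b_0=h+16(\delta+\max_{c\in C}Q(c))$, which is $O(h+d+S\log n)$. In an epoch with $b\ge b_0$, the center is uniform in a set of more than $n/2$ nodes. It therefore lies in $C$ with probability at least $3/4$, independently of earlier epochs, and in that case Lemma~\ref{lem:center} applies. The first such epoch has $b<2b_0$, so the expected latency is at most $2d+\sum_{i\ge0}4^{-i}\cdot10\cdot2^{i+1}b_0=2d+40b_0$.
\end{proof}

\section{An Inherent Limitation}\label{sec:lower}

Fix a deterministic handoff algorithm with gap $\Delta$ and a graph $G$ with $d\ge2$. Let $\ell$ be the latency on $G$. Node $u$ cannot release before it hears from $v$, so $\ell\ge d$.

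We transform the execution on $G$, from its last rounds backwards, into an execution on a long path. Each step is invisible to $u$ or to $v$, and so raises the latency by at most $\Delta$. The chain in Section~\ref{sec:zero} has exponentially many steps and is of no use here. We need to remove many rounds of $G$ in a constant number of steps.

A \emph{corridor} is a Hamiltonian path on $V$ from $u$ to $v$; it need not be a subgraph of $G$. Let $E(t,P)$ be the execution with a request that uses $G$ in rounds $1,\dots,t$ and the corridor $P$ afterwards. Let $F(t)$ be the largest latency of $E(t,P)$ over all corridors $P$. Then
\begin{equation}\label{eq:ends}
F(\ell)=\ell\qquad\text{and}\qquad F(0)\ge n-1 .
\end{equation}

Fix an integer $K$ with $2\le K\le n/3$. Two executions are one \emph{step} apart if $u$ or $v$ has the same view in both at time $K-1$. Suppose that one of them has latency $f\le K-1$. Then that node acts by time $f$ in both, so the other execution has latency at most $f+\Delta$.

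An \emph{end} is a sequence $A=(x_1,\dots,x_K)$ of distinct nodes that starts with one of $u,v$ and does not contain the other. We call it a $u$-end or a $v$-end accordingly. A graph \emph{has end $A$} if its edges at $x_1,\dots,x_{K-1}$ are exactly the edges $x_ix_{i+1}$. A $u$-end and a $v$-end that are disjoint are the ends of some corridor. All our steps come from the following fact.
\begin{itemize}
\item[($*$)] Suppose that the nodes of an end $A$ have the same views at time $t$ in two executions, and that all graphs after round $t$ in both executions have end $A$. Then the executions are one step apart.
\end{itemize}
Indeed, by induction on $j$, the nodes $x_1,\dots,x_{K-j}$ have the same views at time $t+j$.

\begin{lemma}\label{lem:switch}
For any corridors $P$ and $P'$, three steps lead from $E(t,P)$ to $E(t,P')$.
\end{lemma}

\begin{proof}
Let $A$ and $A'$ be their $u$-ends. As $3K\le n$, some $v$-end $B$ is disjoint from both. Pass from $P$ to a corridor with ends $A,B$, then to one with ends $A',B$, and then to $P'$. Each change is one step by ($*$).
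\end{proof}

\begin{lemma}\label{lem:one}
For $t\ge1$ there is a corridor $P$ such that eight steps lead from $E(t,P)$ to $E(t-1,P)$.
\end{lemma}

\begin{proof}
Take disjoint sequences $X,Y,Z$ of $K-1$ nodes each from $V\setminus\{u,v\}$, and form the ends
\[
M_1=(u,X),\qquad M_2=(v,Y),\qquad M_3=(u,Z),\qquad M_4=(v,X).
\]
The pair $\{u,v\}$ meets all four ends, and every other pair of nodes is disjoint from at least one of them. For $i=1,2,3$ let $P_i$ be a corridor with ends $M_i$ and $M_{i+1}$. Put $P_0=P_1$ and $P_4=P_3$.

Let $H$ be a connected graph without the edge $uv$. Put $H_0=H$, and obtain $H_i$ from $H_{i-1}$ by adding all edges that are disjoint from $M_i$. Let $E_i(H)$ be the execution with a request that uses $G$ before round $t$, uses $H_i$ in round $t$, and uses $P_i$ afterwards.

For $i=1,\dots,4$, the nodes of $M_i$ have the same neighbors in $H_{i-1}$ and $H_i$. Also, both $P_{i-1}$ and $P_i$ have end $M_i$. By ($*$), $E_{i-1}(H)$ and $E_i(H)$ are one step apart.

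The graph $H_4$ is the complete graph minus $uv$, so $E_4(H)$ does not depend on $H$. Neither $G$ nor $P_0$ contains $uv$. Hence eight steps lead from $E_0(G)=E(t,P_0)$ to $E_0(P_0)=E(t-1,P_0)$.
\end{proof}

\begin{lemma}\label{lem:many}
Let a $u$-end $A$ and a $v$-end $B$ be at distance $r+1\ge2$ in $G$, and let $P$ be a corridor with these ends. Then two steps lead from $E(t,P)$ to $E(t',P)$, where $t'=\max\{0,t-r\}$.
\end{lemma}

\begin{proof}
Build a graph $H$ as follows. Keep the edges of $G$ that meet $\ball(A,r-1)$. Add a path that starts at a node at distance exactly $r$ from $A$, runs through all nodes outside $\ball(A,r)$, and finishes with $B$ in reverse order. The graph $H$ has end $B$. Every node of $\ball(A,r-1)$ has the same neighbors in $H$ as in $G$.

To ensure that $H$ is connected, also join the starting node of the path to all other nodes at distance exactly $r$ from $A$. This preserves both properties. From any node of $\ball(A,r-1)$, a path in $G$ towards $B$ uses only kept edges until it reaches distance $r$ from $A$. So $H$ is connected.

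Let $E'$ be $E(t,P)$ with $G$ replaced by $H$ in rounds $t'+1,\dots,t$. By induction on $j\le t-t'$, the nodes of $\ball(A,r-j)$ have the same views at time $t'+j$ in $E(t,P)$ and in $E'$. By ($*$) with the end $A$ at time $t$, these executions are one step apart. By ($*$) with the end $B$ at time $t'$, so are $E'$ and $E(t',P)$.
\end{proof}

The sets in the definition of $\sep$ need not contain $u$ or $v$. The next lemma turns them into ends.

\begin{lemma}\label{lem:root}
There are a $u$-end and a $v$-end that are disjoint and at distance at least $q=\frac14\min\{d,\sep(2K)\}$ in $G$.
\end{lemma}

\begin{proof}
We may assume $q>0$. Take sets $X,Y$ of at least $2K$ nodes each with $\dist(X,Y)\ge4q$.

Suppose that $\ball(u,q)$ has at least $K$ nodes, and choose the $u$-end $A$ inside it. Any two nodes of $A$ are at distance at most $2q$. So $A$ is at distance at least $q$ from one of $X,Y$, say $Y$. It is also at distance at least $3q$ from $v$. Let the $v$-end consist of $v$ and $K-1$ other nodes of $Y$. The case $|\ball(v,q)|\ge K$ is symmetric.

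Otherwise both balls have fewer than $K$ nodes. Take $u$ with $K-1$ other nodes of $X\setminus\ball(v,q)$, and take $v$ with $K-1$ other nodes of $Y\setminus\ball(u,q)$.
\end{proof}

\begin{lemma}\label{lem:sum}
We have $S\le178\ell+22d$.
\end{lemma}

\begin{proof}
Let $\sigma(K)$ be the distance between the ends given by Lemma~\ref{lem:root}, and put $r(K)=\max\{1,\sigma(K)-1\}$. Then $r(K)\ge\sigma(K)/2\ge g(2K)/8$.

Let $t\ge1$ and $t'=\max\{0,t-r(K)\}$. Apply Lemma~\ref{lem:one} if $\sigma(K)=1$ and Lemma~\ref{lem:many} otherwise, and then apply Lemma~\ref{lem:switch}. This shows that every $E(t',P')$ is reached from some $E(t,P)$ in at most $11$ steps. If $F(t)+11\Delta\le K$, the latency is at most $K-1$ before each of these steps, and so $F(t')\le F(t)+11\Delta$.

Now put $K_i=\ell+11\Delta i$ and $t_0=\ell$. For $i\ge1$ with $K_i\le n/3$, put $t_i=\max\{0,t_{i-1}-r(K_i)\}$. By induction $F(t_i)\le K_i$, and hence $t_i>0$ by \eqref{eq:ends}. The values $r(K_i)$ for these $i$ therefore sum to at most $\ell$. Since $g(2K)=0$ for $K>n/4$, we obtain
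\[
\sum_{i\ge1}g(2K_i)\le8\ell .
\]
Split the sum $\sum_kg(k)$ at the points $2K_i$. As $g$ is non-increasing and at most $\delta$,
\[
\Delta S\le2K_1\delta+22\Delta\sum_{i\ge1}g(2K_i)\le2\ell\Delta+22\Delta d+176\Delta\ell .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $1\le\Delta\le n$, and let $G$ be a connected graph in which $u$ and $v$ are not adjacent. Every handoff algorithm with gap $\Delta$ has latency at least $\Lambda/1601$ on $G$.
\end{theorem}

\begin{proof}
Since $d\le\ell$, Lemma~\ref{lem:sum} gives $S\le200\ell$. If $h\le2\ell$, then $\Lambda\le d+h+S\le203\ell$.

Otherwise $U=\ball(v,2\ell)$ has at most $n/2$ nodes. The number $m$ of other nodes satisfies $m\ge n/2\ge|U|\ge2\ell+1\ge2d+1$. Let $G'$ consist of the subgraph induced by $U$ and a path through the other $m$ nodes, attached by one edge to a node at distance $2\ell$ from $v$. Up to time $\ell$, node $v$ has the same view on $G'$ as on $G$. So the latency on $G'$ is also $\ell$. The distance between $u$ and $v$ is still $d$.

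For $k\le\lceil m/4\rceil$, the first $k$ and the last $k$ nodes of the new path are at distance $m-2k+1\ge(m-1)/2\ge d$. Hence the value of $S$ for $G'$ is at least $m\delta/(4\Delta)\ge n\delta/(8\Delta)$. Lemma~\ref{lem:sum}, applied to $G'$, gives $n\delta/\Delta\le1600\ell$. Thus $\Lambda\le1601\ell$.
\end{proof}

\paragraph{Consequence for Coordinated Consensus:}
In $\Delta$-coordinated consensus \cite{KMO}, every node has an input bit. In every execution all nodes must decide the same bit, this bit must be some node's input, and any two decision times must differ by at most $\Delta$. The \emph{time on $G$} is the time of the last decision when every round's graph is $G$, maximized over the inputs.

\begin{theorem}\label{thm:consensus}
Let $n$ be known and let $1\le\Delta\le n$. For a connected graph $G$ of diameter $D\ge2$, put $S^*=\Delta^{-1}\sum_k\min\{\sep(k),\Delta\}$. Every deterministic algorithm for $\Delta$-coordinated consensus takes time $\Omega(D+S^*)$ on $G$. One deterministic algorithm with unbounded messages takes time at most $6(D+S^*)$ on every such $G$.
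\end{theorem}

\begin{proof}
For each $G$, choose $u$ and $v$ at distance $D$. Then $d=D$, $h\le D$ and $S=S^*$, and all rungs of the witness ladder are public.

For the upper bound, use one witness ladder for each graph and each input vector, with cleanness defined relative to that vector. Every node tests every rung. It decides the largest input at the first deadline of a rung that it passes, or at time $n-1$ if that is earlier. It knows all inputs by then, because every check time is at least $D$ and a clean view from such a time contains all inputs. As in Lemma~\ref{lem:rung}, if one node passes a rung, then all nodes pass the next one. The last deadline is at least $n-\Delta$. So all decisions lie within $\Delta$ rounds. The proof of Theorem~\ref{thm:upper} bounds the time on $G$ by $4D+2h+6S^*$.

For the lower bound, let $L$ be the time on $G$. We have $L\ge D/2$. Otherwise $\ball(u,L)$ and $\ball(v,L)$ are disjoint, and giving them inputs $0$ and $1$ respectively makes $u$ and $v$ disagree.

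Next, fix an input vector and repeat the proof of Lemma~\ref{lem:sum}, reading ``latency'' as the time of the last decision. A step still raises this time by at most $\Delta$. The bound on $F(0)$ in \eqref{eq:ends} was used only to exclude $F(0)\le K$ for $11\Delta\le K\le n/3$, so we exclude this directly.

Suppose that $F(0)\le K$, and let $\beta$ be the decision in some $E(0,P)$. Set the inputs of all but the first $K+1$ nodes of $P$ to $1-\beta$. Node $u$ still decides $\beta$ by time $K$, so $v$ decides $\beta$ by time $K+\Delta$. Since $(K+1)+(K+\Delta+1)\le n$, node $v$ has seen only inputs $1-\beta$ by then. It therefore also decides $\beta$ when all inputs are $1-\beta$, a contradiction. We conclude that $S^*\le178L+22D\le222L$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have determined the cost of limiting the time for which a queue has no tail. With no gap, a handoff takes $n-1$ rounds unless the two nodes meet. With gap $\Delta\ge1$ and unbounded messages, a handoff between non-adjacent nodes takes $\Theta(\Lambda)$ rounds in a network that happens not to change. The lower bound allows the nodes to know $G$ beforehand, so a long stable history does not help them.

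Three questions remain open. First, we do not know whether $O(\log n)$-bit messages suffice for latency $O(\Lambda)$ on every graph; Theorem~\ref{thm:small} loses a logarithmic factor and uses randomness. Second, for $\Delta\ge1$ our tight bounds concern executions with a fixed graph, and it would be useful to have a formula for every changing execution, as we have for $\Delta=0$. Third, our lower bounds assume that the gap is never exceeded, and the trade-off may be different if a small probability of error is allowed.

\end{document}
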